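\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{A Short Proof of the Binary-Instrument Bounds for Nonseparable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds that \citet{ishihara} obtains for a monotone or concave structural function when the endogenous variable is continuous and the instrument is binary.
Instead of bounding the outcome at a given latent rank, we bound the rank of a given point.
This rank is at least the share of the population revealed to rank below the point, and at most the share not revealed to rank above it.
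These two shares are exactly the functions whose inverses define the bounds.
One inequality thus covers monotonicity and concavity, and its equality case gives the point identification results.
The bounds under monotonicity also remain valid when the first-stage distributions cross or have unbounded support.
\end{abstract}

\section{Introduction}

This note concerns the triangular model
\begin{equation}\label{model}
Y=g(X,\epsilon),\qquad X=h(Z,\eta).
\end{equation}
We observe a real outcome $Y$, a continuously distributed regressor $X$, and an instrument $Z$ that takes each of the values $0$ and $1$ with positive probability.
The scalars $\epsilon$ and $\eta$ are latent and may be dependent.
The object of interest is $g$, and $F_{\cdot|\cdot}$ denotes a conditional distribution function.

\citet{df} and \citet{torgovitsky} point identify $g$ by iterating a quantile map toward a point at which $F_{X|Z}(\cdot|0)$ and $F_{X|Z}(\cdot|1)$ meet.
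\citet{gunsilius} studies a multivariate version of this argument.
\citet{ishihara} treats the case in which the two distributions do not meet.
His main result, Theorem 1, gives explicit finite bounds on $g(x,e)$ when $g$ is nondecreasing in $x$.
His Theorem 2 is the analogue under concavity, and his Theorems 3 and 4 show that the bounds collapse when $g$ is flat or linear on a long enough interval.
His proofs are the only ones we know of.

We prove all four theorems, with the same bounds, from one observation.
Because $\epsilon$ is uniform, the rank of a point $(x,u)$, that is, the solution $e$ of $g(x,e)=u$, equals the share of the population with a lower rank.
The instrument and the shape restriction reveal some comparisons of rank, and counting only these comparisons brackets the share.
To return from ranks to outcomes, we apply $g(x,\cdot)$, which is increasing by assumption.
The original proof instead inverts a function constructed from the data, and so rests on regularity properties of that function.

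The ingredients have precedents.
Our Proposition 1 restates an identity of \citet{df}, which is also Proposition 1 of \citet{ishihara} and relies on the control variable of \citet{in}; we include a proof.
Extrapolating from known points of a response curve by monotonicity or concavity goes back to \citet{manski}.
Bracketing the event $\{\epsilon\le e\}$ between observable events is a standard device, used for instance by \citet{chesher}.
Our comparisons also resemble the revealed preferred and revealed worse sets of \citet{varian}, and \citet{neuefeind} represents an ordering by the measure of its lower contour sets.
What we add is the reading of Ishihara's bounds as probabilities of such sets, and the proof that follows from it.

Section 2 lists the assumptions.
Section 3 gives the rank inequality and compares it with the original argument.
Section 4 states the bounds, and Section 5 concludes.
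The Appendix contains the proofs.

\section{Model}

The assumptions are those of \citet{ishihara}, with his numbering.
We write $\X_z$ for the interior of the support of $X$ given $Z=z$, and set $\X\equiv\X_0\cup\X_1$.

\begin{Assumption}
$Z$ and $(\epsilon,\eta)$ are independent.
\end{Assumption}

\begin{Assumption}
The functions $g$, $h(0,\cdot)$, and $h(1,\cdot)$ are continuous, and each is strictly increasing in its last argument.
\end{Assumption}

\begin{Assumption}
Both functions $F_{X|Z}(\cdot|z)$ are continuous, and $F_{X|Z}(\cdot|0)<F_{X|Z}(\cdot|1)$ on $\X$.
Moreover, $\X_z=(\underline{x}_z,\overline{x}_z)$, with finite endpoints $\underline{x}_1<\underline{x}_0<\overline{x}_1<\overline{x}_0$.
\end{Assumption}

\begin{Assumption}
For each $z$ and $x\in\X_z$, the support of $Y$ given $(X,Z)=(x,z)$ has the same interior $\Y=(\underline{y},\overline{y})$, possibly unbounded.
On $\X_z\times\Y$, $F_{Y|X,Z}(y|x,z)$ is continuous in $x$ and in $y$.\footnote{It is then jointly continuous. If $(x_k,y_k)\to(x,y)$, its value at $(x_k,y_k)$ eventually lies between its values at $(x_k,y\pm\delta)$. Let $k\to\infty$ and then $\delta\to0$.}
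\end{Assumption}

\begin{Assumption}
Both $\epsilon$ and $\eta$ are uniform on $(0,1)$.
For each $z$ and $x\in\X_z$, $\epsilon$ has full support in $(0,1)$ given $(X,Z)=(x,z)$.
\end{Assumption}

As usual, the conditional laws of $Y$ are those induced by the conditional laws of $\epsilon$ through (\ref{model}).
Assumptions 1, 2, 4, and 5 then say that the following maps are increasing bijections:
\[
h(z,\cdot):(0,1)\to\X_z,\qquad g(x,\cdot):(0,1)\to\Y,\qquad F_{Y|X,Z}(\cdot|x,z):\Y\to(0,1).
\]
The inverse of the first is $F_{X|Z}(\cdot|z)$.
Being a mixture of maps of the third kind, $F_{Y|X}(\cdot|x)$ is also an increasing bijection from $\Y$ to $(0,1)$.

\section{Basic idea of the proof}

Define the \emph{rank} $R(p)$ of a point $p=(x,y)\in\X\times\Y$ by $g(x,R(p))=y$.
The observed point $W\equiv(X,Y)$ has rank $\epsilon$.
Call a Borel relation $\preceq$ on $\X\times\Y$ \emph{rank-consistent} if $p\preceq q$ implies $R(p)\le R(q)$.
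It need not be complete or transitive.

\begin{Lemma}
If $\preceq$ is rank-consistent, then for every $q\in\X\times\Y$,
\begin{equation}\label{rank}
P(W\preceq q)\ \le\ R(q)\ \le\ 1-P(q\preceq W).
\end{equation}
\end{Lemma}

Indeed, the two events are contained in $\{\epsilon\le R(q)\}$ and $\{\epsilon\ge R(q)\}$, which have probabilities $R(q)$ and $1-R(q)$.
If $p\preceq q$ is equivalent to $R(p)\le R(q)$, both inequalities are equalities.

The instrument supplies points of equal rank.
The transform of \citet{rosenblatt},
\[
K_z(x,y)\equiv\bigl(F_{X|Z}(x|z),\,F_{Y|X,Z}(y|x,z)\bigr),
\]
is a bijection from $\X_z\times\Y$ to $(0,1)^2$.
Hence the data determine a bijection $\Psi\equiv K_1^{-1}\circ K_0$ from $\X_0\times\Y$ to $\X_1\times\Y$.

\begin{Proposition}
Under Assumptions 1, 2, 4, and 5, $R(\Psi(p))=R(p)$ for all $p\in\X_0\times\Y$.
\end{Proposition}

The \emph{orbit} $O(p)$ consists of those iterates $\Psi^n(p)$, $n\in\mathbb{Z}$, that exist.
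By Proposition 1, it is a known subset of the graph of the unknown curve $g(\cdot,R(p))$.
In Ishihara's notation,
\[
\Psi^n(x,y)=\bigl(\pi^n(x),\,\tilde T_{x,n}(y)\bigr).
\]
Here $\pi:\X_0\to\X_1$ sends $h(0,v)$ to $h(1,v)$.
Each $\tilde T_{x,n}$ is a composition of conditional distribution functions and their inverses, and so is an increasing bijection of $\Y$.
Throughout, $n$ and $m$ range over the integers for which the iterates in question exist.\footnote{The maps $\Psi^n$ are Borel, and the relations $\preceq_M$ and $\preceq_C$ below are countable unions over $(n,m)$ of Borel conditions. They are therefore Borel.}

Assumption 3 enters only through the next lemma.
We use it to show that the bounds are informative; it plays no part in proving (\ref{rank}) or Theorem 1 (i).

\begin{Lemma}
Under Assumptions 1--5, $\pi^n(x)$ exists for only finitely many $n$.
Moreover, for all $x,x'\in\X$ and $c\in\X_0\cap\X_1$, there are $n$ and $m$ such that
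\[
\pi(c)\le\pi^n(x')\le\pi^m(x)\le\pi^{n-1}(x')\le\pi^{-1}(c).
\]
\end{Lemma}

\subsection{Review of Ishihara (2021)}

The original proof first bounds the counterfactual map $y\mapsto g(x',R(x,y))$ for every pair $(x,x')$ by envelopes of compositions of the maps $\tilde T$.
A limiting argument shows that the envelopes have finite, nonempty index sets, so that they are strictly increasing and onto.
The bounds on the counterfactual map are then integrated over $x'$, and the integrals are inverted.
Concavity requires a second lemma on index sets and a second pass through these steps.
Point identification requires a further analysis of orbits in four cases.

Here (\ref{rank}) takes the place of the counterfactual map, the integrated inequality, and the inversion, and it holds for finite and infinite orbits alike.
Lemma 2 takes the place of the three arguments about orbits.
We keep Ishihara's check that the integrals are invertible, in order to put the bounds in his form, and his final tightening of the bounds across values of $x$.

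\section{Bounds under shape restrictions}

\subsection{Bounds under monotonicity}

\begin{Assumption}[Monotonicity]
Every curve $g(\cdot,e)$ is nondecreasing.
\end{Assumption}

Write $p\preceq_M q$ if some point of $O(p)$ lies weakly to the southeast of some point of $O(q)$:
\[
s\ge t\ \text{ and }\ a\le b\qquad\text{for some }(s,a)\in O(p)\text{ and }(t,b)\in O(q).
\]

We now recall the bounds.
With $\sup\emptyset=\underline{y}$ and $\inf\emptyset=\overline{y}$, define for $u\in\Y$
\begin{equation}\label{TM}
\begin{aligned}
T^{MU}_{x',x}(u)&\equiv\inf\bigl\{\tilde T_{x',n}^{-1}(\tilde T_{x,m}(u)):\pi^n(x')\le\pi^m(x)\bigr\},\\
T^{ML}_{x',x}(u)&\equiv\sup\bigl\{\tilde T_{x',n}^{-1}(\tilde T_{x,m}(u)):\pi^n(x')\ge\pi^m(x)\bigr\},
\end{aligned}
\end{equation}
\begin{equation}\label{G}
\begin{aligned}
G^{ML}_x(u)&\equiv\int F_{Y|X}\bigl(T^{MU}_{x',x}(u)\,\big|\,x'\bigr)\,dF_X(x'),\\
G^{MU}_x(u)&\equiv\int F_{Y|X}\bigl(T^{ML}_{x',x}(u)\,\big|\,x'\bigr)\,dF_X(x').
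\end{aligned}
\end{equation}
With $t$ ranging over $\X$, set
\begin{align*}
B^{ML}(x,e)&\equiv\sup\{u\in\Y:G^{ML}_t(u)\le e\text{ for some }t\le x\},\\
B^{MU}(x,e)&\equiv\inf\{u\in\Y:G^{MU}_t(u)\ge e\text{ for some }t\ge x\}.
\end{align*}

\begin{Theorem}
(i) Under Assumptions 1, 2, and 4--6,
\[
B^{ML}(x,e)\le g(x,e)\le B^{MU}(x,e)\qquad\text{for all }(x,e)\in\X\times(0,1).
\]
(ii) If Assumption 3 also holds, the extrema in (\ref{TM}) are over finite nonempty sets, and $G^{ML}_x$ and $G^{MU}_x$ are increasing bijections from $\Y$ to $(0,1)$.
Both bounds then lie in $\Y$, and
\[
B^{ML}(x,e)=\sup_{t\le x}\,(G^{ML}_t)^{-1}(e),\qquad
B^{MU}(x,e)=\inf_{t\ge x}\,(G^{MU}_t)^{-1}(e).
\]
\end{Theorem}

The last display is Ishihara's definition of the bounds, so the two parts together give his Theorem 1.
The point of the proof is that $G^{MU}_x(u)$ and $G^{ML}_x(u)$ are the two outer terms of (\ref{rank}) for the relation $\preceq_M$ and the point $q=(x,u)$.

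\subsection{Bounds under concavity}

\begin{Assumption}[Concavity]
Every curve $g(\cdot,e)$ is concave.
\end{Assumption}

Write $p\preceq_C q$ if some point of $O(p)$ lies on, or vertically below, a segment joining two consecutive points of $O(q)$.

To recall the bounds, let $\Pi^C_{x',x}\equiv\{(n,m):\pi^n(x')\le\pi^m(x)\le\pi^{n-1}(x')\}$.
For $(n,m)\in\Pi^C_{x',x}$, let $\tilde{\mathcal T}_{x',x,n,m}(y)$ be the height, at abscissa $\pi^m(x)$, of the segment from $\Psi^n(x',y)$ to $\Psi^{n-1}(x',y)$.
This is a convex combination of $\tilde T_{x',n}(y)$ and $\tilde T_{x',n-1}(y)$ with weights free of $y$, and so is an increasing bijection of $\Y$.
Set
\begin{align*}
T^{CU}_{x',x}(u)&\equiv\min_{(n,m)\in\Pi^C_{x',x}}\tilde{\mathcal T}_{x',x,n,m}^{-1}\bigl(\tilde T_{x,m}(u)\bigr),\\
T^{CL}_{x',x}(u)&\equiv\max_{(n,m)\in\Pi^C_{x,x'}}\tilde T_{x',m}^{-1}\bigl(\tilde{\mathcal T}_{x,x',n,m}(u)\bigr),
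\end{align*}
and define $G^{CL}_x$ and $G^{CU}_x$ by (\ref{G}) with $C$ in place of $M$.
Writing $\lambda=(x-t)/(t'-t)$ for $t,t'\in\X$, set
\begin{align*}
B^{CL}(x,e)&\equiv\sup_{t<x<t'}\bigl\{\lambda\,(G^{CL}_{t'})^{-1}(e)+(1-\lambda)(G^{CL}_t)^{-1}(e)\bigr\},\\
B^{CU}(x,e)&\equiv\inf_{x<t<t'\text{ or }t'<t<x}\bigl\{\lambda\,B^{CL}(t',e)+(1-\lambda)(G^{CU}_t)^{-1}(e)\bigr\}.
\end{align*}

\begin{Theorem}
Under Assumptions 1--5 and 7, these quantities are well defined, and
\[
B^{CL}(x,e)\le g(x,e)\le B^{CU}(x,e)\qquad\text{for all }(x,e)\in\X\times(0,1).
\]
\end{Theorem}

When both shape restrictions hold, the union of $\preceq_M$ and $\preceq_C$ is rank-consistent.
For this relation, the outer terms of (\ref{rank}) are the functions $G^{MCU}_x$ and $G^{MCL}_x$ of \citet[Section 4.3]{ishihara}.

\subsection{Point identification}

Ishihara's Theorems 3 and 4 are cases of equality in (\ref{rank}).

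\begin{Theorem}
Let Assumptions 1--5 hold, and let $J=[\pi(c),\pi^{-1}(c)]$ for some possibly unknown $c\in\X_0\cap\X_1$.
(i) If every $g(\cdot,e)$ is nondecreasing on $\X$ and constant on $J$, then $B^{ML}=g=B^{MU}$.
(ii) If every $g(\cdot,e)$ is concave on $\X$ and affine on $J$, then $B^{CL}=g=B^{CU}$.
\end{Theorem}

\begin{Remark}
Comparisons can be chained, which shortens the flat interval needed for point identification.
Under Assumptions 1--6, suppose that every $g(\cdot,e)$ is constant on $I=[\pi(c),c]$ for some $c\in\X_0$.
Let $R(p)\le R(q)$.
By the proof of Lemma 2, there are $(s,a)\in O(p)$ and $(t,b)\in O(q)$ with $s,t\in I$, and flatness gives $a\le b$.
The orbit of $r=(c,a)$ contains $(\pi(c),a)$, so $p\preceq_M r\preceq_M q$.
Thus the observable, rank-consistent relation ``$p\preceq_M r\preceq_M q$ for some $r$'' gives equality in (\ref{rank}), and $g$ is point identified.
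This applies, with $c=0.55$, to the design $\delta=0.55$ in Ishihara's Simulation 3.
The gap between the bounds reported there therefore reflects their lack of sharpness.
\end{Remark}

\section{Conclusions}

A binary instrument reveals sets of points of equal rank, and a shape restriction orders some of these sets.
The bounds of \citet{ishihara} count the population on either side of a given point in this ordering.
They are valid because the rank is uniformly distributed, and they coincide with $g$ when the ordering reveals every comparison of rank.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition 1]
Fix $e$ and put $p_z(v)\equiv\bigl(h(z,v),g(h(z,v),e)\bigr)$.
Given $Z=z$, conditioning on $X=h(z,v)$ is conditioning on $\eta=v$, and $Y\le g(X,e)$ means $\epsilon\le e$.
By Assumption 1,
\[
K_z(p_z(v))=\bigl(v,\,P(\epsilon\le e\,|\,\eta=v)\bigr)\qquad\text{for almost every }v\in(0,1).
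\]
The right side does not involve $z$, and the left side is continuous in $v$.
Hence $K_0(p_0(v))=K_1(p_1(v))$, that is, $\Psi(p_0(v))=p_1(v)$, for every $v$.
Each point of rank $e$ in $\X_0\times\Y$ is of the form $p_0(v)$, and $p_1(v)$ also has rank $e$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
By Assumption 3, $h(0,\cdot)-h(1,\cdot)$ extends to a positive continuous function on $[0,1]$.
Hence $x-\pi(x)$ is bounded below by a positive constant.
As $\X$ is bounded, each point has finitely many iterates.

Every point has an iterate in $[\pi(d),d]$, for each $d\in\X_0$.
Indeed, its largest iterate lies outside $\X_1$ and so exceeds $\pi(d)$.
Let $s$ be its smallest iterate with $s\ge\pi(d)$.
If $s>d$, then $s\in\X_0$ and $\pi(d)<\pi(s)<s$, a contradiction.

Apply this first to $x'$ with $d=\pi^{-1}(c)$, obtaining $\pi^{n-1}(x')\in[c,\pi^{-1}(c)]\subset\X_0$.
Then apply it to $x$ with $d=\pi^{n-1}(x')$.
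\end{proof}

\begin{proof}[Proof of Theorem 1]
\underline{Step 1.}
If $(s,a)$ and $(t,b)$ witness $p\preceq_M q$, then Proposition 1 and monotonicity give
\[
g(s,R(p))=a\le b=g(t,R(q))\le g(s,R(q)).
\]
Hence $\preceq_M$ is rank-consistent.

\underline{Step 2.}
By definition, $(x',y)\preceq_M(x,u)$ means that $y\le\tilde T_{x',n}^{-1}(\tilde T_{x,m}(u))$ for some $n,m$ with $\pi^n(x')\ge\pi^m(x)$.
Except possibly at one value of $y$, this is the condition $y\le T^{ML}_{x',x}(u)$.
Reversing the inequalities, $(x,u)\preceq_M(x',y)$ is likewise the condition $y\ge T^{MU}_{x',x}(u)$.
Since $Y$ has no atoms given $X$, inequality (\ref{rank}) with $q=(x,u)$ reads
\begin{equation}\label{key}
G^{MU}_x(u)=P(W\preceq_M q)\le R(x,u)\le1-P(q\preceq_M W)=G^{ML}_x(u).
\end{equation}
If $t\le x$ and $G^{ML}_t(u)\le e$, then $R(t,u)\le e$, so $u\le g(t,e)\le g(x,e)$.
If $t\ge x$ and $G^{MU}_t(u)\ge e$, then $R(t,u)\ge e$, so $u\ge g(t,e)\ge g(x,e)$.
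This proves (i).

\underline{Step 3.}
Under Assumption 3, the index sets in (\ref{TM}) are finite and nonempty by Lemma 2.
A maximum or minimum of finitely many increasing bijections of $\Y$ is again one.
Thus each integrand in (\ref{G}) is continuous and strictly increasing in $u$, with limits $0$ and $1$.
By dominated convergence, so is each integral, and the formulas in (ii) follow.
By (i), both bounds lie between $(G^{ML}_x)^{-1}(e)$ and $(G^{MU}_x)^{-1}(e)$, and hence in $\Y$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The sets $\Pi^C_{x',x}$ are finite and nonempty by Lemma 2, so $G^{CL}_x$ and $G^{CU}_x$ are increasing bijections as in Step 3 above.
A segment joining two points of $O(q)$ lies weakly below the concave curve $g(\cdot,R(q))$, so $\preceq_C$ is rank-consistent.
By definition,
\[
(x',y)\preceq_C(x,u)\iff y\le T^{CL}_{x',x}(u),\qquad
(x,u)\preceq_C(x',y)\iff y\ge T^{CU}_{x',x}(u).
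\]
Thus (\ref{key}) holds with $C$ in place of $M$, and $(G^{CL}_t)^{-1}(e)\le g(t,e)\le(G^{CU}_t)^{-1}(e)$ for every $t$.
By concavity, $\lambda g(t',e)+(1-\lambda)g(t,e)$ is at most $g(x,e)$ when $0<\lambda<1$, and at least $g(x,e)$ when $\lambda<0$.
The first case gives $B^{CL}\le g$.
The second, together with $B^{CL}\le g$, gives $g\le B^{CU}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $R(p)\le R(q)$.
By Lemma 2, there are a point $(s,a)\in O(p)$ and two consecutive points of $O(q)$ whose abscissae $t,t'\in J$ satisfy $t\le s\le t'$.
We have $a=g(s,R(p))\le g(s,R(q))$.
In case (i), the last value equals $g(t,R(q))$, so $p\preceq_M q$.
In case (ii), it is the height at $s$ of the segment joining the two points, so $p\preceq_C q$.

Hence (\ref{key}), or its analogue for $\preceq_C$, holds with equality, and every inverse $(G_t)^{-1}(e)$ appearing in the bounds equals $g(t,e)$.
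This proves (i).
For (ii), let $t\to x$ with $t'$ fixed, first in $B^{CL}$ and then in $B^{CU}$.
Then $\lambda\to0$, so the continuity of $g$ and Theorem 2 give $B^{CL}=g=B^{CU}$.
\end{proof}

\end{document}
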